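# BET: The Exact Constant in the Regret of Threshold Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal high-probability regret of the threshold estimation problem, including its leading constant. In this problem an agent uses $T$ Bernoulli samples to find an input at which an unknown non-decreasing function $\psi$ is close to a target $\mu_*$. When $\psi$ has finite, positive Dini derivatives at the threshold, the ZOOM algorithm has regret at most $C_\psi\sqrt{\log T\log\log T/T}$ with probability $1-2/T$. Under the same assumption and at the same confidence, our algorithm BET (Betting Estimator of Thresholds) has regret at most $(2+o(1))\sqrt{2\mu_*(1-\mu_*)\log T/T}$, and no algorithm can lower the factor $2$. The optimal factor is $\sqrt2$ if $\psi$ is also Lipschitz near the threshold, and $1$ if it has one-sided derivatives there. One sampling rule, which knows neither the budget nor the confidence level, achieves all three factors. The first two are achieved by the median of the sampled inputs and the last by their trimmed mean. We also prove that no single estimator achieves all three.

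## 1 Introduction

In the Threshold Estimation Problem (TEP), an agent chooses inputs one at a time and observes binary responses whose mean is an unknown non-decreasing function $\psi$ of the input. After $T$ rounds it must return an input whose mean response is close to a given $\mu_*$. The standard application is the measurement of a perceptual threshold, where trials are scarce and a parametric model of $\psi$ is hard to justify.

Audiffren (2023) analyzed the model-free algorithm ZOOM, assuming only that the Dini derivatives of $\psi$ at the threshold are finite and positive. Theorem 4 of that paper bounds the regret by $C_\psi\sqrt{\log T\log\log T/T}$ with probability $1-2/T$, and Theorem 5 gives a lower bound of order $1/\sqrt T$ in expectation. Noisy binary search on a fine grid already removes the factor $\log\log T$ (see Section 3). This leaves open how many trials are needed to first order.

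Estimating the mean of a single coin gives a natural benchmark. With $\sigma^2=\mu_*(1-\mu_*)$, an error probability of about $e^{-D}$ corresponds to the accuracy

$$\varepsilon(T,D)=\sigma\sqrt{2D/T}.$$

We ask what multiple of this accuracy an agent can guarantee when it must also find the right coin.

**Contributions.** We give the exact answer for three classes of response functions. It holds for $D=\log T$, which is the confidence level of ZOOM's theorem, and more generally whenever $D\to\infty$ and $D=o(\sqrt T)$.

| Response functions | Optimal regret | Attained by |
|---|---|---|
| Finite, positive Dini derivatives (ZOOM's assumption) | $(2+o(1))\,\varepsilon$ | median |
| The same, and Lipschitz near the threshold | $(\sqrt2+o(1))\,\varepsilon$ | median |
| Finite, positive one-sided derivatives | $(1+o(1))\,\varepsilon$ | trimmed mean |

The TEP therefore costs four times, twice, or once the number of samples needed for one coin.

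The upper bounds (Theorem 1) come from a sampling rule whose only input is $\mu_*$. For the median they are non-asymptotic, hold at every confidence level, and give expected regret $\mathcal O(1/\sqrt T)$. The lower bounds (Theorem 2) apply to every algorithm, and produce one fixed response function on which it fails for infinitely many budgets. Theorem 3 shows that the last two rows cannot be attained together.

## 2 The Threshold Estimation Problem

**Notation.** We use the setting of Audiffren (2023). Let $\mathbb I=[0,1]$, let $\psi:\mathbb I\to[0,1]$ be continuous and non-decreasing, and let $\mu_*$ be interior to $\psi(\mathbb I)$. In round $t$ the agent pulls an arm $s_t\in\mathbb I$ and observes $Y_t$, which is Bernoulli with mean $\psi(s_t)$ given the past.

Write $f=\psi-\mu_*$. The simple regret of an arm $s$ and the average regret of the pulled arms are

$$\mathcal R(s)=|f(s)|,\qquad A_T=\frac1T\sum_{t=1}^T|f(s_t)|.$$

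The median of $n$ numbers is the $\lceil n/2\rceil$-th smallest. Monotonicity of $f$ gives a fact that we use repeatedly:

> **(M)** In any finite list of arms, at least half have regret at least that of the median.

### 2.1 Smoothness of the response function

The first assumption is ZOOM's condition on the four Dini derivatives, written in one line.

**Assumption 1 (Dini derivatives).** *There is $s_*$ with $f(s_*)=0$ and*
$$0<\liminf_{s\to s_*}\frac{f(s)}{s-s_*}\le\limsup_{s\to s_*}\frac{f(s)}{s-s_*}<\infty .$$

We consider three classes, indexed by their eventual sample cost.

- $\mathcal F_4$ contains all response functions satisfying Assumption 1.
- $\mathcal F_2\subset\mathcal F_4$ contains those that are Lipschitz on a neighborhood of $s_*$.
- $\mathcal F_1\subset\mathcal F_4$ contains those with a left and a right derivative at $s_*$, which may differ.

Our main bound needs less than Assumption 1. For $u>0$, let $I(u)=\{s\in\mathbb I:|f(s)|\le u\}$. This is an interval, and we write $w(u)>0$ for its length.

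**Assumption 2 (Growth of the near-optimal sets).** *There are $B,p\ge1$ such that $w(v)\le B(v/u)^p\,w(u)$ for all $0<u\le v$.*

Set
$$r_T=w(T^{-1/2}),\qquad \chi_T=\log\big(e+|\log(r_T\sqrt T)|\big).$$
Assumption 1 implies Assumption 2 with $\chi_T=\mathcal O(1)$. Assumption 2 alone gives $\chi_T=\mathcal O(\log\log T)$. Both facts are proved in Appendix A.

### 2.2 Optimal constants

Call a sequence $(D_T)$ *moderate* if $D_T\to\infty$ and $D_T=o(\sqrt T)$, and write $\varepsilon_T=\varepsilon(T,D_T)$. An algorithm with regret $\mathcal R_T$ *attains the constant $c$ on a class $\mathcal F$* if, for every $\psi\in\mathcal F$,

$$\mathbb P_\psi(\mathcal R_T>c\,\varepsilon_T)\le 2e^{-D_T}\qquad\text{for all }T\ge T_0(\psi).$$

## 3 Related Works

**Threshold estimation in psychophysics.** DOS (Audiffren, 2021) has regret $\mathcal O(\sqrt{\log^2T\log\log T/T})$ under a local Hölder condition. ZOOM gains a factor $\sqrt{\log T}$ under Assumption 1. Both use the budget $T$, and both bounds have leading constants that depend on $\psi$.

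**Noisy binary search.** Karp and Kleinberg (2007) studied the problem with $n$ sorted coins. Cheshire et al. (2020) obtained the minimax rate $\sqrt{\log n/T}$ for monotone thresholding bandits, and $\sqrt{\log T/T}$ for monotone Hölder functions. Their algorithm also returns a median of visited arms.

The closest work on constants is Gretta and Price (2024). For a given accuracy and failure probability $\delta$, they find the sharp coefficient of $\log n$ in the sample complexity, while the terms involving $\log(1/\delta)$ have unspecified coefficients. On a polynomially fine grid this gives regret of order $\sqrt{\log T/T}$ at ZOOM's confidence level. In our setting the cost of localization turns out to be of lower order, and we determine the coefficient of $\log(1/\delta)$.

**Stochastic approximation.** The procedure of Robbins and Monro (1951) achieves the order $1/\sqrt T$ when its steps suit the slope. Averaging makes it asymptotically efficient at a smooth root (Polyak and Juditsky, 1992), and Khodadadian and Zubeldia (2025) give high-probability bounds for averaged iterates. Yu et al. (2026) adapt to power-law roots up to logarithmic factors, and prove efficiency when the derivative exists and is positive.

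The constant $1$ is thus the expected answer for differentiable $\psi$, and our bound on $\mathcal F_1$ extends it to kinks. To our knowledge, the constants $\sqrt2$ and $2$, their optimality, and Theorem 3 are new.

**Other related works.** BET combines known ideas.

- Querying the median of multiplicatively updated weights is probabilistic bisection (Horstein, 1963; Burnashev and Zigangirov, 1974; Frazier et al., 2019).
- Choosing an action that prevents a mixture of gamblers from gaining is defensive forecasting (Vovk et al., 2005).
- The mixture over learning rates follows Koolen and van Erven (2015).
- Weights decaying like $1/(d\log^2d)$ are familiar from universal coding, and Dong (2026) uses them for search around a prediction.

Our lower bounds keep several hypotheses plausible by answering adaptively, in the spirit of Berlekamp (1964). They then combine hard instances across budgets, as is done for individual lower bounds in learning theory (Antos and Lugosi, 1998).

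## 4 Contributions

Section 4.1 describes BET, and Sections 4.2 and 4.3 state the upper and lower bounds. Complete proofs are in the appendices.

### 4.1 BET

#### 4.1.1 Strategy

Place a gambler at each $\theta\in\mathbb I$. It bets that the response exceeds $\mu_*$ when the pulled arm is to its right, and falls below $\mu_*$ when the arm is to its left. The agent pulls the arm that has half of the total stake on each side, so the gamblers' total wealth never changes. Gamblers near the threshold would become rich if the pulled arms had large regret, and this bounds the regret.

The game restarts in epochs of doubling length. In an epoch of length $n$, the initial wealth at distance $d$ from the previous epoch's median is proportional to

$$q_n(d)=\frac1{2\pi d\,\big(1+\log^2(d\sqrt n)\big)} .$$

We have $\int_0^\infty q_n=1/2$. Moreover $q_n$ is decreasing, because $x(1+\log^2x)$ has derivative $(1+\log x)^2$.

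> **Algorithm 1: BET**
>
> **Input:** $\mu_*$. **Init:** $c_0=1/2$.
>
> For each epoch $k=0,1,2,\dots$, with $n=2^k$:
>
> 1. For $0\le j\le\lfloor k/2\rfloor$, set $\eta_j=2^{j-1}/\sqrt n$ and $W_j(\theta)=2^{-j-1}q_n(|\theta-c_k|)$ for $\theta\in\mathbb I$.
> 2. For $t=n,\dots,2n-1$, pull the median $s_t$ of the measure $\sum_j\eta_jW_j(\theta)\,d\theta$ on $\mathbb I$, observe $Y_t$, and update
> $$W_j(\theta)\leftarrow W_j(\theta)\big(1+\eta_j\operatorname{sgn}(s_t-\theta)(Y_t-\mu_*)\big).$$
> 3. Let $c_{k+1}$ be the median of $s_n,\dots,s_{2n-1}$.

Since $\eta_j\le1/2$, the weights stay positive and $s_t$ is unique. Between consecutive pulled arms each $W_j$ is a multiple of $q_n(|\theta-c_k|)$, which has an explicit primitive. No discretization is needed.

#### 4.1.2 Output estimators

BET can be stopped after any number $T$ of rounds. It offers two estimators:

- $\hat s_T$ is the median of $s_1,\dots,s_T$.
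- $\bar s_T$ is their mean after removing the $\lfloor T^{3/4}/4\rfloor$ smallest and the $\lfloor T^{3/4}/4\rfloor$ largest.

### 4.2 Regret Upper Bound

**Theorem 1 (Regret upper bound).** *Let $\psi$ satisfy Assumption 2. There is a constant $C$, depending only on $\psi$ and $\mu_*$, with the following property. For any $T\ge1$ and $D\ge1$, put*
$$\varepsilon=\sigma\sqrt{\frac{2D}T},\qquad\Gamma=\sqrt{\frac{\chi_T+\log D}{T}}+\frac DT .$$
*Then, with probability at least $1-2e^{-D}$:*

*(a) $A_T\le\varepsilon+C\Gamma$ and $\mathcal R(\hat s_T)\le2\varepsilon+C\Gamma$.*

*(b) If $\psi\in\mathcal F_2$, then $\mathcal R(\hat s_T)\le\sqrt2\,\varepsilon+C\Gamma$.*

*(c) If $\psi\in\mathcal F_1$ and $D=D_T$ is moderate, then $\mathcal R(\bar s_T)\le(1+o(1))\,\varepsilon$, where the $o(1)$ is deterministic.*

*Moreover $\mathbb E\,\mathcal R(\hat s_T)\le C\sqrt{\chi_T/T}$, which is $\mathcal O(1/\sqrt T)$ under Assumption 1.*

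**Proof sketch.** Conservation of wealth bounds, on every path, the correlation of $Y_t-\mu_*$ with suitable increasing functions of $s_t$. Two such functions suffice, so no union bound over arms or epochs is needed.

The first approximates $\operatorname{sgn}f$ and shows that the average regret of the pulled arms is at most about $\varepsilon$. Markov's inequality then gives the factor $2$ for the median, and Jensen's inequality gives the factor $1$ for the trimmed mean. The second is a clipped copy of $f$, which is admissible when $f$ is Lipschitz. It controls a second moment and gives the factor $\sqrt2$. See Appendix B. ∎

**Comparison with ZOOM.** Under Assumption 1, taking $D=\log T$ gives, with probability at least $1-2/T$,

$$\mathcal R(\hat s_T)\le\sqrt{\frac{8\mu_*(1-\mu_*)\log T}{T}}+\mathcal O\left(\sqrt{\frac{\log\log T}T}\right).$$

The response function enters only the second term. More generally, $\Gamma=o(\varepsilon)$ on $\mathcal F_4$ for every moderate sequence. With the appropriate estimator, BET therefore attains every $c>\sqrt j$ on $\mathcal F_j$.

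### 4.3 Regret Lower Bound

Fix $\mu_*\in(0,1)$ and a moderate sequence $(D_T)$. The algorithms in the next two theorems may be randomized and may know $T$, $D_T$ and the class.

**Theorem 2 (The constants are exact).** *For $j\in\{1,2,4\}$, no algorithm attains a constant $c<\sqrt j$ on $\mathcal F_j$.*

**Theorem 3 (No simultaneous optimality).** *No algorithm attains both $1+10^{-6}$ on $\mathcal F_1$ and $\sqrt2+10^{-6}$ on $\mathcal F_2$.*

**Proof sketch.** Consider two functions $f$. Across a short interval $J$, one rises from about $0$ to $a\varepsilon$ and the other from $-a\varepsilon$ to about $0$. They can be aligned so that every arm has regret at least $a\varepsilon$ under one of them.

In $\mathcal F_4$ the interval can be too short for the agent to find. Responses halfway between the two functions then cost each of them $a^2D/4$ in log-likelihood, which permits any $a<2$. In $\mathcal F_2$ the interval can be found, so we reveal its location gradually. The cost becomes $a^2D/2$, which permits any $a<\sqrt2$.

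For Theorem 3, a late shift of the responses forces an estimator that is optimal on $\mathcal F_1$ to move toward a poorly sampled side. See Appendix C. ∎

## 5 Examples

We report no simulations. We instead apply Theorem 1, with $D=\log T$, to the three families on which ZOOM was tested.

**Gaussian c.d.f.s and functions with two slopes.** These lie in $\mathcal F_1\cap\mathcal F_2$. The factor is $1$ for the trimmed mean and at most $\sqrt2$ for the median, whatever the slopes.

**Power laws.** Suppose that near $s_*$ we have $|f(s)|=|s-s_*|^{\gamma_-}$ on the left and $|f(s)|=|s-s_*|^{\gamma_+}$ on the right, with $\gamma_\pm>0$. Unless both exponents equal $1$, ZOOM's theorem does not apply. However, $w(u)\asymp\min(1,u^{1/\max(\gamma_-,\gamma_+)})$, so Assumption 2 holds and the median has factor at most $2$. If $\gamma_\pm\ge1$, then $|f|$ is convex near $s_*$, and Step 4 of Appendix B with $V=|f|$ gives the factor $1$ for the trimmed mean.

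## 6 Conclusion

Under ZOOM's assumption, threshold estimation at high confidence requires, to first order, four times as many samples as estimating one mean. A local Lipschitz condition halves this cost, and one-sided differentiability halves it again.

Two questions remain open. In our hard instances for $\mathcal F_2$ and $\mathcal F_4$, the ratio between the Dini derivatives grows as $c$ approaches its optimal value, and we do not know the optimal constant for a prescribed ratio. We also do not know whether one estimator can be optimal on both $\mathcal F_1$ and $\mathcal F_4$.

## Appendix A. Comparison Between Assumptions

**Lemma 4.** *Assumption 1 implies Assumption 2, $r_T\asymp T^{-1/2}$ and $\chi_T=\mathcal O(1)$. Assumption 2 implies $\chi_T=\mathcal O(\log\log T)$.*

**Proof.** Under Assumption 1 there are $C_1\ge C_2>0$ with
$$C_2|s-s_*|\le|f(s)|\le C_1|s-s_*|\qquad\text{for all }s\in\mathbb I,$$
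as in Lemma 14 of Audiffren (2023). Near $s_*$ this is the assumption. Elsewhere $|f|\le1$, and monotonicity bounds $|f|$ away from zero.

Hence $\min(1,u/C_1)\le w(u)\le\min(1,2u/C_2)$. This gives Assumption 2 with $p=1$ and $B=2C_1/C_2$, and the claims on $r_T$ and $\chi_T$.

Under Assumption 2, $w(1)=1$ gives $T^{-p/2}/B\le r_T\le1$, which proves the last claim. ∎

## Appendix B. Regret Upper Bound: Proof of Theorem 1

In this appendix $C$ denotes constants that depend only on $\psi$ and $\mu_*$. For a probability density $\rho$ on $\mathbb I$, define

$$\phi_\rho(s)=\int\operatorname{sgn}(s-\theta)\rho(\theta)\,d\theta\in[-1,1],\qquad G_T(\rho)=\sum_{t=1}^T\phi_\rho(s_t)(Y_t-\mu_*).$$

The first two lemmas hold for every sequence of responses.

**Lemma 5 (One epoch).** *Let $n=2^k$ and $\Lambda\ge1$, and suppose that $\rho(\theta)\le e^\Lambda q_n(|\theta-c_k|)$ almost everywhere. Let $G$ be the sum of $\phi_\rho(s_t)(Y_t-\mu_*)$ over an initial segment of epoch $k$. Then $G\le7\sqrt{n\Lambda}$.*

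**Proof.** If $\Lambda>n$, the claim follows from $G\le n$. Assume $\Lambda\le n$.

The total wealth $\sum_j\int W_j$ is initially at most $1$. Round $t$ changes it by
$$(Y_t-\mu_*)\int\operatorname{sgn}(s_t-\theta)\sum_j\eta_jW_j(\theta)\,d\theta,$$
which is zero by the choice of $s_t$.

Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and then Jensen's inequality with respect to $\rho$. At the end of the segment, for each $j$,
$$1\ge\int W_j\ge2^{-j-1}e^{-\Lambda}\exp\big(\eta_jG-n\eta_j^2\big).$$
Therefore $G\le\sqrt n\,\big(2^{1-j}\Lambda+2^{1-j}(j+1)+2^{j-1}\big)$.

Choose $j$ with $2^j\le\sqrt\Lambda<2^{j+1}$. This index is available because $\Lambda\le n$. The three terms are then at most $4\sqrt\Lambda$, $2$ and $\sqrt\Lambda/2$. ∎

**Lemma 6 (All epochs).** *Let $x\ge\max(1,\sqrt TA_T)$ and $H\ge1$. If $\rho$ is supported in $I(x/\sqrt T)$ and $\rho\le H/r_T$, then*
$$G_T(\rho)\le C\sqrt{T(\chi_T+\log x+\log H)} .$$

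**Proof.** Fix an epoch with $n=2^k\le T$, and let $m_k=T/n$.

For $k\ge1$, fact (M) shows that at least $n/4$ arms of epoch $k-1$ have regret at least $|f(c_k)|$. Hence $|f(c_k)|\le4m_kA_T$. This also holds for $k=0$, since $s_1=c_0$ by symmetry.

It follows that $c_k$ and the support of $\rho$ both lie in $I(4m_kx/\sqrt T)$. Let $w_k$ be the length of this interval, and put $v_k=\log(w_k/r_T)$. By Assumption 2,
$$0\le v_k\le\log B+p\log(4m_kx).$$
We also have $|\log(w_k\sqrt n)|\le|\log(r_T\sqrt T)|+v_k+\frac12\log m_k$. Since $q_n$ is decreasing, on the support of $\rho$,

$$\begin{aligned}\log\frac{\rho(\theta)}{q_n(|\theta-c_k|)}&\le\log(2\pi H)+v_k+2\log\big(1+|\log(w_k\sqrt n)|\big)\\&\le\log(2\pi H)+3v_k+2\chi_T+\log m_k .\end{aligned}$$

Lemma 5 thus applies with $\Lambda=C(\chi_T+\log x+\log H)(1+\log m_k)$. Sum its bound over the epochs. The numbers $m_k\ge1$ form a geometric sequence, so $\sum_k\sqrt{(1+\log m_k)/m_k}$ is bounded by an absolute constant. ∎

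**Lemma 7 (Concentration).** *Fix a deterministic $\rho$ and $\lambda\in(0,1/2]$, and write $\phi=\phi_\rho$. With probability at least $1-e^{-D}$,*
$$\sum_{t=1}^T\phi(s_t)f(s_t)\le G_T(\rho)+\frac D\lambda+\frac{\lambda(1+\lambda)}2\sum_{t=1}^T\phi(s_t)^2\big(\sigma^2+|f(s_t)|\big).$$

**Proof.** The variables $\xi_t=\phi(s_t)(\psi(s_t)-Y_t)$ are martingale differences bounded by $1$. Their conditional variances are at most $V_t=\phi(s_t)^2(\sigma^2+|f(s_t)|)$, because $z(1-z)$ is $1$-Lipschitz on $[0,1]$.

For $|z|\le1$ we have $e^z\le1+z+\frac12z^2(1+|z|)$. Hence $\exp\big(\lambda\sum_t\xi_t-\frac12\lambda^2(1+\lambda)\sum_tV_t\big)$ is a supermartingale. Apply Markov's inequality, and note that $\sum_t\xi_t=\sum_t\phi(s_t)f(s_t)-G_T(\rho)$. ∎

### Proof of Theorem 1

**Step 1. The average regret.** Let $\lambda=\varepsilon/\sigma^2$. If $\lambda>1/2$, then $\Gamma\ge D/T>\sigma^2/8$, and (a) and (b) are trivial. Assume $\lambda\le1/2$, so that $D\le T$.

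Take $\rho$ uniform on $I(T^{-1/2})$. Outside this interval $\phi_\rho=\operatorname{sgn}f$, so $\phi_\rho f\ge|f|-2/\sqrt T$ everywhere. Apply Lemma 7, and then Lemma 6 with $H=1$ and $x=\max(1,\sqrt TA_T)$. Since $D/(\lambda T)=\varepsilon/2$, with probability at least $1-e^{-D}$,
$$(1-\lambda)A_T\le(1+\lambda/2)\,\varepsilon+C\sqrt{(\chi_T+\log x)/T}.$$
We have $(1+\lambda/2)/(1-\lambda)\le1+3\lambda$ and $\lambda\varepsilon=2D/T$. Therefore
$$A_T\le\varepsilon+6D/T+C\sqrt{(\chi_T+\log x)/T}.\tag{1}$$

In particular $x\le C(\sqrt{D+\chi_T}+\sqrt x)$. This gives $x\le C\sqrt{D+\chi_T}$, and so $\log x\le C(\chi_T+\log D)$. Substituting in (1) yields $A_T\le\varepsilon+C\Gamma$.

**Step 2. The median.** By (M), $\mathcal R(\hat s_T)\le2A_T$. This proves (a). The algorithm does not depend on $D$, so integrating the tail bound over $D$ gives the bound in expectation.

**Step 3. The Lipschitz case.** Let $\psi\in\mathcal F_2$. Fix $h_0\in(0,\sigma^2/12]$ such that $\pm h_0\in f(\mathbb I)$ and $f$ is Lipschitz on $I(h_0)$. Put
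$$h=\sqrt2\,\varepsilon+K\Gamma,$$
where the constant $K\ge1$ is chosen below. If $h>h_0$, then $\Gamma$ is bounded below by a positive constant, because $\varepsilon^2\le\Gamma$. In that case (b) is trivial. Assume $h\le h_0$.

Let $\rho=f'/(2h)$ on $I(h)$, and $\rho=0$ elsewhere. This is a probability density, and $\phi=\phi_\rho$ equals $f/h$ clipped to $[-1,1]$. Consequently
$$h\phi^2\le\phi f\qquad\text{and}\qquad\phi^2|f|\le\phi f.$$
Let $S=\frac1T\sum_t\phi(s_t)f(s_t)$, and apply Lemma 7 with $\lambda=h/\sigma^2\le1/12$. With probability at least $1-e^{-D}$,
$$S\le\frac{G_T(\rho)}T+\frac{\varepsilon^2}{2h}+\frac{(1+\lambda)^2}2S,\qquad\text{so}\qquad(1-3\lambda)S\le\frac{\varepsilon^2}h+\frac{2G_T(\rho)}T.\tag{2}$$

We next bound $G_T(\rho)$. Since $h\ge T^{-1/2}$, Lemma 4 gives $\rho\le C/r_T$. On the event of Step 1, $x=\sqrt T\max(h,A_T)$ is at most $CK\sqrt D$. Lemma 6 then gives
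$$G_T(\rho)/T\le C\sqrt{\log(eK)}\;\Gamma,$$
with $C$ independent of $K$.

Suppose that both events hold and that $\mathcal R(\hat s_T)\ge h$. As $\phi f\ge0$, fact (M) gives $S\ge h/2$. By (2),
$$h\le\frac{2\varepsilon^2}h+\frac{3h^2}{\sigma^2}+C\sqrt{\log(eK)}\;\Gamma .$$
The first term is at most $\sqrt2\,\varepsilon$. Since $K\Gamma\le\sigma^2/12$, the second is at most
$$(12\varepsilon^2+6K^2\Gamma^2)/\sigma^2\le24\,\Gamma+K\Gamma/2.$$
Hence $K/2\le24+C\sqrt{\log(eK)}$. We choose $K$ large enough that this is false, which proves (b).

**Step 4. The trimmed mean.** Let $\psi\in\mathcal F_1$ and $\kappa>1$. There is a convex function $V$ with $V\le|f|\le\kappa V$ on an interval around $s_*$, namely
$$V(s)=\kappa^{-1/2}\big[\psi'_+(s_*)(s-s_*)_++\psi'_-(s_*)(s_*-s)_+\big].$$
Work on the event of Step 1, where $A_T\le(1+o(1))\varepsilon_T$ because $\Gamma=o(\varepsilon_T)$.

Let $i=\lfloor T^{3/4}/4\rfloor$. For each retained arm, at least $i+1$ of the $T$ pulls have regret at least as large. Its regret is therefore at most $TA_T/(i+1)\le4T^{1/4}A_T$, which tends to zero because $D_T=o(\sqrt T)$.

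For large $T$, all retained arms and their mean thus lie in the interval above. By Jensen's inequality,
$$\mathcal R(\bar s_T)\le\kappa V(\bar s_T)\le\kappa\,\frac{TA_T}{T-2i}\le(\kappa+o(1))\,\varepsilon_T .$$
As $\kappa>1$ is arbitrary, (c) follows. ∎

## Appendix C. Regret Lower Bound: Proofs of Theorems 2 and 3

Fix an algorithm. Write $\varepsilon=\varepsilon_T$ and $D=D_T$.

### C.1 Local modifications

A *base* is a piecewise linear response function $\psi_0$ that equals $\mu_*+s-\theta$ near some $\theta\in(0,1)$. An example is $\mu_*+s-1/2$ clipped to $[0,1]$.

A *core* is a continuous, piecewise linear, non-decreasing function $g:[-3,3]\to[-5,5]$ with a zero $z_g\in[-2,2]$ near which its slope is $1$. Its *distortion* is the least $K$ such that $1/K\le g(u)/(u-z_g)\le K$ for all $u\in[-3,3]\setminus\{z_g\}$.

Given $M\ge6$, extend each core to $[-M,M]$ by linear interpolation to $g(\pm M)=\pm M$. The new slopes are at most $2$. A core $u-\vartheta$ extends to $u-\vartheta\tau(u)$, where $0\le\tau\le1$ does not depend on $\vartheta$.

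For large $T$, the base has slope one on the *window* $U=[\theta-M\varepsilon,\theta+M\varepsilon]$. Define
$$\psi_0[g](s)=\begin{cases}\mu_*+\varepsilon\,g\big((s-\theta)/\varepsilon\big)&s\in U,\\ \psi_0(s)&s\notin U.\end{cases}$$
This is again a base. Let $\mathbb P_g$ be the law of the experiment under it.

Put $u_t=(s_t-\theta)/\varepsilon$. Let $\hat u$ be the algorithm's output, rescaled in the same way and projected on $[-3,3]$. By monotonicity, the regret under $\psi_0[g]$ is at least $\varepsilon|g(\hat u)|$.

An *opponent* generates responses as follows. Outside $U$ it follows $\psi_0$. When $s_t\in U$, it chooses $y_t\in[-M,M]$ using $s_t$, the past and private randomness, and draws $Y_t$ with mean $\mu_*+\varepsilon y_t$. Let $\mathbb Q$ be the resulting law. The *energy* of a core is
$$\mathcal E(g)=\frac1T\sum_{t:\,s_t\in U}\big(y_t-g(u_t)\big)^2 .$$

**Lemma 8 (Change of measure).** *Fix a base, $M\ge6$, and $\gamma,q\in(0,1)$. For all large $T$, the following holds for every opponent, core $g$ and $c>0$. If $\mathbb Q\big(\mathcal E(g)\le1-\gamma,\ |g(\hat u)|\ge c\big)\ge q$, then*
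$$\mathbb P_g(\mathcal R_T\ge c\,\varepsilon)\ge4e^{-D}.\tag{3}$$

**Proof.** Include the private randomness of the algorithm and of the opponent in both probability spaces. Then $Z=\log(d\mathbb Q/d\mathbb P_g)$ is a sum of Bernoulli log-likelihood ratios over the rounds with $s_t\in U$.

Each term is $\mathcal O(\varepsilon)$. Its conditional mean under $\mathbb Q$ is
$$\mathsf{kl}\big(\mu_*+\varepsilon y_t,\ \mu_*+\varepsilon g(u_t)\big)=\frac DT\big(y_t-g(u_t)\big)^2+\mathcal O(\varepsilon^3).$$
The implied constants depend only on $M$ and $\mu_*$. Hence $Z=D\,\mathcal E(g)+o(D)+Z'$, where $Z'$ is a martingale sum with variance $\mathcal O(T\varepsilon^2)=\mathcal O(D)$.

By Chebyshev's inequality, $\mathbb Q(Z'>\gamma D/4)=\mathcal O(1/D)$. For large $T$, the event $\{Z\le(1-\gamma/2)D,\ |g(\hat u)|\ge c\}$ therefore has $\mathbb Q$-probability at least $q/2$. Its $\mathbb P_g$-probability is at least $\frac q2e^{-(1-\gamma/2)D}\ge4e^{-D}$. ∎

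The next lemma turns hard instances that depend on $T$ into one fixed function.

**Lemma 9 (Gluing).** *Let $\mathcal S$ be a set of pairs $(g,c)$, with $g$ a core and $c>0$. Suppose that for every base, every $M\ge6$ and all large $T$, some pair in $\mathcal S$ satisfies (3). Then there are pairs $(g_k,a_k)\in\mathcal S$, budgets $T_k\uparrow\infty$ and a response function $\psi$ such that, for all $k\ge1$,*
$$\mathbb P_\psi\big(\mathcal R_{T_k}\ge(a_k-1/k)\,\varepsilon_{T_k}\big)\ge3e^{-D_{T_k}}.\tag{4}$$
*Moreover:*

*(i) If all but finitely many $g_k$ have distortion at most $K$, then the Dini derivatives of $\psi$ at its threshold lie in $[1/K,K]$.*

*(ii) If $\mathcal S$ is finite, then $\psi$ is Lipschitz.*

**Proof.** Start from any base $\psi_0$. For $k\ge1$, apply the hypothesis to $\psi_{k-1}$ with $M_k=k+5$ and a large budget $T_k$. This gives a pair $(g_k,a_k)$, a window $U_k$, and a base $\psi_k=\psi_{k-1}[g_k]$ with threshold $\theta_k$. Write $e_k=\varepsilon_{T_k}$. At the next step, take $T_{k+1}>T_k$ so large that
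$$U_{k+1}\subset U_k,\qquad|U_{k+1}|\le\min\big(e_k/k,\ \exp(-D_{T_k})/T_k\big).$$

All later functions are monotone and agree with $\psi_k$ outside $U_{k+1}$. On $U_{k+1}$ the function $\psi_k$ has slope one, so they are all within $|U_{k+1}|$ of $\psi_k$. Hence $\psi_k$ converges uniformly to a response function $\psi$ with $\|\psi-\psi_k\|_\infty\le|U_{k+1}|$. The common point $s_*$ of the windows satisfies $\psi(s_*)=\mu_*$.

Replacing $\psi_k$ by $\psi$ changes each regret by at most $e_k/k$. It changes the law of $T_k$ rounds by at most $T_k|U_{k+1}|\le\exp(-D_{T_k})$ in total variation. This proves (4).

For (i), let $s\in U_k\setminus U_{k+1}$ with $k$ large, and let $u=(s-\theta_{k-1})/e_k$. Then $\psi(s)=\psi_k(s)$, so
$$\frac{\psi(s)-\mu_*}{s-\theta_k}=\frac{g_k(u)}{u-z_{g_k}} .$$
This ratio lies in $[1/K,K]$ for $|u|\le3$. On each of $[3,M_k]$ and $[-M_k,-3]$ it is a ratio of affine functions, hence monotone, and it equals $1+\mathcal O(1/M_k)$ at $\pm M_k$. It therefore always lies in $[1/K-o(1),K+o(1)]$.

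Finally, $|s-\theta_k|\ge M_{k+1}e_{k+1}$, whereas $|s_*-\theta_k|\le2e_{k+1}+|U_{k+2}|\le3e_{k+1}$. Thus $(s-s_*)/(s-\theta_k)\to1$ uniformly in $s$, which proves (i).

For (ii), the slopes of all the $\psi_k$ are bounded by the maximum of $2$ and the slopes of the cores in $\mathcal S$. ∎

### C.2 Proof of Theorem 2

In each case we fix $a\in(c,\sqrt j)$ and verify the hypothesis of Lemma 9 with pairs $(g,a)$. Then (4) shows that the algorithm does not attain $c$.

**Step 1. The class $\mathcal F_1$.** Use the cores $u\pm a$, which have distortion $1$, and the opponent $y_t=u_t$. Both energies are at most $a^2<1$, and one of the two cores always has $|g(\hat u)|\ge a$. Lemma 8 applies to one of them with $q=1/2$. Lemma 9(i) gives a function with $\psi'(s_*)=1$.

**Step 2. The hard cores for the other classes.** We may take $1<a<2$. Fix $\eta\in(0,1)$. For a closed interval $J=[l,r]\subset[-1,1]$ with midpoint $z$, define two cores.

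- $g_J^+$ equals $\eta$ on $[-1,l]$, equals $a$ on $[z,1]$, and is linear on $[l,z]$.
- $g_J^-$ equals $-a$ on $[-1,z]$, equals $-\eta$ on $[r,1]$, and is linear on $[z,r]$.

Both have slope one on $[-3,-1]$ and on $[1,3]$. They have the following properties.

1. Their distortion is at most $5/\eta$, whatever $J$ is.
2. Outside $J$ they differ by at most $a+\eta$.
3. Outside $[-1,1]$ they do not depend on $J$.
4. For every $\hat u$, either $g_J^+(\hat u)\ge a$ or $g_J^-(\hat u)\le-a$.

**Step 3. The class $\mathcal F_4$.** Choose $\eta$ with $a+\eta<2$. Let $\mathbb P_0$ be the law of the experiment when all responses are fair coins. The algorithm pulls $T$ arms. So among $T2^{T+1}$ disjoint closed subintervals of $[-1,1]$, there is one, $J$, with
$$\mathbb P_0(\exists t:\ u_t\in J)\le2^{-T-1}.$$
Use the opponent $y_t=\frac12(g_J^++g_J^-)(u_t)$. Since $\mathbb Q\le2^T\mathbb P_0$, no $u_t$ falls in $J$ with $\mathbb Q$-probability at least $1/2$. On that event both energies are at most $(a+\eta)^2/4<1$.

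By property 4, Lemma 8 applies to one of the two cores with $q=1/4$. By property 1 and Lemma 9(i), the glued function belongs to $\mathcal F_4$.

**Step 4. The class $\mathcal F_2$.** Here the family of cores must not depend on $T$. Since $a<\sqrt2$, we can choose $\eta$, an integer $N\ge2$ and $\gamma>0$ such that
$$a^2/2+3\eta+18/N\le1-2\gamma .$$
Fix an integer $m\ge324/\gamma^2$.

The opponent privately draws intervals $[-1,1]=J_0\supset J_1\supset\dots\supset J_m$, where $J_i$ is uniform among the $N$ equal closed subintervals of $J_{i-1}$. It divides the rounds into $m$ consecutive blocks of at most $2T/m$ rounds each. Let $F_i$ be the c.d.f. of the uniform law on $J_{i-1}$. In block $i$ the opponent answers
$$y_t=\begin{cases}a\big(F_i(u_t)-\tfrac12\big)&|u_t|\le1,\\[2pt] \tfrac12\big(g_{J_0}^++g_{J_0}^-\big)(u_t)&1<|u_t|\le M.\end{cases}$$

We bound the energies of $g^\pm=g_{J_m}^\pm$. For $t$ in block $i$, define
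$$b_t^\pm=\begin{cases}0&s_t\notin U,\\ 9&u_t\in J_i,\\ (y_t-g^\pm(u_t))^2&\text{otherwise.}\end{cases}$$
Then $0\le b_t^\pm\le9$ and $\mathcal E(g^\pm)\le\frac1T\sum_tb_t^\pm$. Moreover, $b_t^\pm$ does not depend on $J_{i+1},\dots,J_m$, because $g^\pm=g^\pm_{J_i}$ outside $J_i$.

Let $\mathcal H_i$ be generated by $J_0,\dots,J_{i-1}$, the algorithm's randomness, and all responses up to the end of block $i$. Those responses do not use $J_i$, so $J_i$ is still uniform given $\mathcal H_i$.

Suppose $|u_t|\le1$, and write $F=F_i(u_t)$ and $y=a(F-\frac12)$. Given $\mathcal H_i$, the interval $J_i$ lies to the left of $u_t$ with probability at most $F$. It lies to the right with probability at most $1-F$, and contains $u_t$ with probability at most $2/N$. Since $(y\pm\eta)^2\le y^2+3\eta$,
$$\begin{aligned}\mathbb E[b_t^+\mid\mathcal H_i]&\le F(y-a)^2+(1-F)y^2+3\eta+18/N,\\ \mathbb E[b_t^-\mid\mathcal H_i]&\le Fy^2+(1-F)(y+a)^2+3\eta+18/N.\end{aligned}$$
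In both lines, the first two terms add up to
$$a^2\big(\tfrac14+F(1-F)\big)\le a^2/2 .$$
If $|u_t|>1$, properties 2 and 3 give $b_t^\pm\le(a+\eta)^2/4\le a^2/2+3\eta$. In all cases $\mathbb E[b_t^\pm\mid\mathcal H_i]\le1-2\gamma$.

Let $X_i^\pm$ be the sum of $b_t^\pm/T$ over block $i$. It lies in $[0,18/m]$ and is determined by $\mathcal H_i$ and $J_i$. The variables $X_i^\pm-\mathbb E[X_i^\pm\mid\mathcal H_i]$ are therefore martingale differences, each with variance at most $81/m^2$. By Chebyshev's inequality, for each sign,
$$\mathbb Q\big(\mathcal E(g^\pm)>1-\gamma\big)\le81/(m\gamma^2)\le1/4 .$$

With probability at least $1/2$, both energies are at most $1-\gamma$, and by property 4 one of the two cores has $|g(\hat u)|\ge a$. There are only $2N^m$ possible cores, so Lemma 8 applies to one of them with $q=1/(4N^m)$. This finite family depends on neither the base, $M$ nor $T$. By Lemma 9(i) and (ii), the glued function belongs to $\mathcal F_2$. ∎

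### C.3 Proof of Theorem 3

**Step 1. The cores.** Let $a=\sqrt{2+10^{-4}}$. For $b\in\{1/16,\ 10^{-5}\}$, define two cores.

- $\ell_b(u)=u-1-b/4$.
- $h_b(u)$ equals $u$ for $u\le b/16$, equals $\max(u,a)$ for $u\ge b/8$, and is linear in between.

Let $\mathcal S$ consist of the pairs $(\ell_b,1+b/8)$ and $(h_b,a)$, together with their mirror images under $g(u)\mapsto-g(-u)$. It has eight elements. Comparing $\hat u$ with $b/8$ shows that
$$|\ell_b(\hat u)|\ge1+b/8\qquad\text{or}\qquad h_b(\hat u)\ge a.\tag{5}$$

**Step 2. The effect of a late shift.** The opponent begins by answering $y_t=u_t$. Define
$$S_\pm(b)=\frac1T\sum_{t\le(1-b)T}(a-|u_t|)_+^2\,\mathbf 1\{\pm u_t>b/16\}.$$
We say that the opponent *switches at $(b,\pm)$* if it answers $y_t=u_t\mp\tau(u_t)$ for all $t>(1-b)T$.

We have $0\le h_b(u)-u\le(a-u)_+\mathbf 1\{u>b/16\}$ and $(a+1)^2<6$. After a switch at $(b,+)$, up to rounding errors of order $1/T$,
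$$\begin{aligned}\mathcal E(\ell_b)&\le(1-b)(1+b/4)^2+b(b/4)^2\le1-b/2,\\ \mathcal E(h_b)&\le S_+(b)+6b .\end{aligned}$$
After a switch at $(b,-)$, the same bounds hold for the mirror images, with $S_-$ in place of $S_+$.

**Step 3. When to switch.** If $\min_\pm S_\pm(1/16)\le1/2$, the opponent switches at $b=1/16$ with the minimizing sign. Then $\min_\pm S_\pm(b)+6b\le7/8$.

Otherwise, at least $T/(2a^2)\ge T/5$ of the rounds so far have $u_t>1/256$. For each of them, $(a-|u_t|)_+^2\le a^2-1/200$. The opponent waits until the checkpoint $b=10^{-5}$, where consequently
$$S_+(b)+S_-(b)\le a^2-10^{-3}.$$
It switches there with the minimizing sign. Then $\min_\pm S_\pm(b)+6b\le1-3\cdot10^{-4}$.

**Step 4. Conclusion.** For large $T$, Steps 2 and 3 and (5) show that on every path some $(g,c)\in\mathcal S$ has $\mathcal E(g)\le1-10^{-6}$ and $|g(\hat u)|\ge c$. Lemma 8 applies to one pair with $q=1/8$. Lemma 9 then gives $\psi\in\mathcal F_2$ satisfying (4).

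If infinitely many $g_k$ are cores $h_b$ or their mirror images, then the algorithm does not attain $\sqrt2+10^{-6}<a$ on $\mathcal F_2$.

Otherwise, all but finitely many $g_k$ have distortion $1$, so $\psi\in\mathcal F_1$. For these indices $a_k\ge1+10^{-5}/8$, and the algorithm does not attain $1+10^{-6}$ on $\mathcal F_1$. ∎
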